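\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Prescribing Both Players' Randomness Requirements in Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Prescribing Both Players' Randomness Requirements}
\institute{}
\maketitle

\begin{abstract}
The complexity of a mixed strategy is the least common denominator of its probabilities. Orzech and Rinard constructed $n\times n$ games with payoffs in $\{0,1\}$ whose unique Nash equilibrium has complexity $2^{\Theta(n)}$ for one player and $n$ for the other. We show that the two complexities can be prescribed exactly and independently. For all sufficiently large $n$, every pair of integers between $n$ and a threshold $n^{n/2}2^{-n-o(n)}$ is the pair of complexities of the unique equilibrium of an $n\times n$ game with payoffs in $\{0,1\}$. The threshold is optimal up to the factor $2^{o(n)}$. A gap of $n^{n/2}2^{-n-o(n)}$ vs.\ $n$ already occurs in imitation games with a unique, fully mixed equilibrium. If the equilibrium need not be unique, the gap can be $n^{n/2}2^{-n-o(n)}$ vs.\ $2$, even in constant-sum games.
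\keywords{Nash equilibrium \and Randomness \and Win-lose games}
\end{abstract}

\section{Introduction}
Every finite game has a Nash equilibrium (NE) in mixed strategies~\cite{Nas51}. To play one exactly, a player has to sample from a distribution, and standard exact samplers start from its probabilities written over a common denominator~\cite{KY76,SFRM20}. Orzech and Rinard~\cite{OR23} proposed this denominator as a measure of what an equilibrium demands from a player. Their central result is that the demands can be very unequal, exponential for one player and linear for the other, even when all payoffs are 0 or 1.

We ask which pairs of demands can occur. For large games with a unique NE, we find that there are essentially two obstructions: Hadamard's determinant inequality, and the fact that the two supports have equal size. Up to a lower-order term in the exponent, everything that these allow does occur.

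\subsection{Model and motivation}
We use the measure of~\cite{OR23}.
\begin{definition}
The \emph{complexity} $C(x)$ of a distribution $x$ is the least positive integer $q$ for which $qx$ is an integer vector, or $\infty$ if there is none. For a two-player game $(A,B)$, the numbers $C_1(A,B)$ and $C_2(A,B)$ are the minima of $C(x)$ and of $C(y)$, respectively, over all NEs $(x,y)$.
\end{definition}
Thus player $i$ cannot take part in any NE while restricted to denominators below $C_i(A,B)$. A game is \emph{binary} if all its payoffs are in $\{0,1\}$.

Theorems 1 and 3 of~\cite{OR23} state that binary $n\times n$ games have $C_i=2^{O(n\log n)}$, that some have $C_1=2^{\Theta(n)}$ and $C_2=n$, and that some constant-sum ones have $C_1=C_2=2^{\Theta(n)}$. The first of these constructions is an \emph{imitation game}, meaning that $A$ is the identity matrix.

\subsection{Our results}
Logarithms are to base 2. For large $n$, let $p$ be the largest prime with $p\equiv3\pmod4$ and $p\le n-\log^5n$. Define
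\[
h(n)=2^{1-n}(n+1)^{(n+1)/2},\qquad \ell(n)=(\sqrt p/2)^p .
\]
The prime number theorem for progressions, with its classical error term~\cite{Dav00}, gives $n-p=o(n/\log n)$. Since $\log h(n)-\log\ell(n)=O((n-p)\log n)$,
\[
\text{both }\log h(n)\text{ and }\log\ell(n)\text{ are }\tfrac12n\log n-n+o(n).
\]
For infinitely many $n$ their difference is $O(\log^6n)$. Below, $n_0$ is a sufficiently large absolute constant.

We first record the obstructions, which follow from known arguments.
\begin{theorem}\label{thm:upper}
Every binary $n\times n$ game has $C_1,C_2\le h(n)$. If its NE is unique, then $\max\{C_1,C_2\}\le h(\min\{n,C_1,C_2\})$.
\end{theorem}

Our main result is a near converse.
\begin{theorem}\label{thm:main}
For every $n\ge n_0$ and all integers $q_1,q_2\in[n,\ell(n)]$, there is a binary $n\times n$ game with a unique NE such that $C_1=q_1$ and $C_2=q_2$.
\end{theorem}

Together, the two theorems also describe the pairs in which one complexity is smaller than $n$.
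\begin{corollary}\label{cor:region}
Let $n,q_1,q_2$ be integers with $k=\min\{n,q_1,q_2\}\ge n_0$. A binary $n\times n$ game with a unique NE and $(C_1,C_2)=(q_1,q_2)$ exists if $\max\{q_1,q_2\}\le\ell(k)$, and does not exist if $\max\{q_1,q_2\}>h(k)$.
\end{corollary}

To prove Theorem~\ref{thm:main}, we give almost all pure strategies to a \emph{core}, which is a Paley tournament with one cycle reversed. The core has a nearly maximal determinant, and its cokernel has only five generators. This lets $O(\log^2n)$ further strategies, acting as arithmetic gates, pin down a vector with any prescribed denominator in our range. The gates feed back into the core so weakly that the loop is a contraction, which is the source of uniqueness. When both $q_1$ and $q_2$ are large, the players share a single zero-sum core, and each has a separate set of gates. Sharing is what allows both complexities to reach $\ell(n)$ at once.

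The same tools apply to the two classes of games considered in~\cite{OR23}.
\begin{theorem}\label{thm:special}
Let $n\ge n_0$.
\begin{enumerate}
\item For every integer $q\in[n^4,\ell(n)]$, there is a binary $n\times n$ imitation game with a unique NE such that $C_1=q$ and $C_2=n$. This NE is fully mixed, and all its probabilities are at least $n^{-O(1)}$.
\item For every even integer $q\in[2n^4,\ell(n)]$, there is a binary $n\times n$ constant-sum game with $C_1=q$ and $C_2=2$.
\end{enumerate}
\end{theorem}
Item 1 raises the $2^{\Theta(n)}$ vs.\ $n$ gap of~\cite{OR23} to $n^{n/2}2^{-n-o(n)}$ vs.\ $n$ within the same class of games. It also raises the space needed for player 1's numerators from $\Theta(n^2)$ bits to the optimal $(\frac12+o(1))n^2\log n$ (Corollary~\ref{cor:space}). Item 2 shows that the second part of Theorem~\ref{thm:upper} fails without uniqueness.

\begin{example}
The following game consists of gates only. Let $A=I_7$ and
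\[
B=\begin{pmatrix}
0&1&0&0&0&0&1\\
0&0&1&1&1&1&1\\
1&0&0&1&1&1&1\\
1&1&1&0&1&0&0\\
1&1&1&0&0&1&1\\
1&1&1&1&0&0&1\\
1&1&1&1&1&1&0
\end{pmatrix}.
\]
Let $\lambda$ be one minus player 2's equilibrium payoff. The first three columns force $x_1=x_2=x_3=\lambda/2$. The next three force $x_4=x_5=x_6=(\lambda-x_1)/2$, and the last forces $x_7=\lambda-x_4$. In the unique NE, $x=(2,2,2,1,1,1,3)/12$ and $y$ is uniform, so $(C_1,C_2)=(12,7)$.
\end{example}

\paragraph{Relationship with constant-sum games.}
Theorem~\ref{thm:main} is false for constant-sum games. If such a game has a unique NE, the Shapley--Snow formulas~\cite{SS50} express both strategies over one common determinant, which is at most $h(n)$ (Appendix~\ref{app:upper}). Hence $\operatorname{lcm}(C_1,C_2)\le h(n)$, which rules out, for example, all coprime pairs above $\sqrt{h(n)}$.

\paragraph{What remains open.}
We do not decide the values between $\ell(n)$ and $h(n)$, nor which pairs occur in constant-sum games. The equilibria in Theorem~\ref{thm:main} are in general not fully mixed.

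\subsection{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setup} contains the definitions, and Section~\ref{sec:basic} some elementary lemmas (proofs in Appendix~\ref{app:basic}). Section~\ref{sec:bounds} presents the constructions and derives the theorems (proofs in Appendices~\ref{app:upper}--\ref{app:pairs}).

\section{Related Work}\label{sec:related}

\subsection{Patience of Matrix Games}
The patience of a strategy is the reciprocal of its least positive probability, so it is a lower bound on the complexity. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas~\cite{HIPT13} construct binary constant-sum games that require patience $n^{n/2}2^{-n(1+o(1))}$ from one player when $n$ is a power of two. They also prove a matching upper bound, whose argument we follow in Theorem~\ref{thm:upper}. So the magnitude $\ell(n)$ was already known to be attainable for one player at these sizes. Their result does not prescribe the complexity, and it does not give a gap between the players. The mechanism is also different, since the equilibria in Theorem~\ref{thm:special}, Item 1 have polynomial patience.

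\subsection{Denominators of Binary Linear Systems}
The construction in~\cite{HIPT13} builds on the ill-conditioned binary matrices of Alon and V\~u~\cite{AV97}. As observed in~\cite{OR23}, those matrices yield imitation games in which one NE has complexity $2^{\Theta(n\log n)}$, but these games also have pure NEs, so $C_1=1$.

Shah~\cite{Sha20} realizes all integers up to $\Omega(2^n/n)$ as binary determinants. The recent preprint~\cite{PD26} realizes a prescribed least denominator by a binary linear system of asymptotically optimal order. It too works with short integer rows and encodes them by logarithmically many binary rows. We therefore claim no novelty for prescribing one number in one linear system. Our contribution is to prescribe two numbers independently in one game, with no loss in the first two terms of the exponent, while excluding equilibria on all other supports.

\subsection{Imitation Games and Unique Equilibria}
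Imitation games were studied by McLennan and Tourky~\cite{MT10}. Arithmetic gates inside games come from PPAD-hardness proofs~\cite{DGP09,CDT09}, and Abbott, Kane and Valiant~\cite{AKV05} simulate general payoffs by binary ones. Those reductions can afford a polynomial increase in size, whereas we can spend only $o(n/\log n)$ strategies on gates. Kreps~\cite{Kre74} proved that a pair of mixed strategies is the unique NE of some bimatrix game with real payoffs exactly when the two supports have equal size. We also use Paley's matrices~\cite{Pal33}, lattice basis reduction~\cite{LLL82}, Babai's rounding~\cite{Bab86}, and the usual uniqueness argument for positive definite complementarity problems~\cite{CPS92}.

\section{Problem Setup}\label{sec:setup}
\paragraph{Notation:}
We write $\one$ and $J$ for the all-ones vector and matrix, $\oplus$ for the block-diagonal sum, and $t_+=\max\{t,0\}$. For a vector $x$ and an index set $S$, the restriction is $x_S$, and $x(S)=\sum_{i\in S}x_i$. All implied constants are absolute.

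\paragraph{Games:}
For a profile $(x,y)$, put $u=\max_i(Ay)_i$ and $v=\max_j(B^Tx)_j$. The profile is a NE iff $(Ay)_i=u$ on $\supp x$ and $(B^Tx)_j=v$ on $\supp y$. A binary game is \emph{proper} if every column of $A$ and every row of $B$ contains a 1. In a proper game, $u,v>0$ for every profile. Since a NE always exists, we prove uniqueness by showing that every NE equals a specified profile.

\paragraph{Networks:}
A \emph{network} is a square binary matrix $M$ whose indices, the \emph{nodes}, are split into a possibly empty \emph{core} $Z$ and a set $G$ of \emph{gates}, with $M_{ii}=1$ for $i\in G$. We also call the block $H=M_{Z,Z}$ the core. Node $i$ \emph{reads} node $j\ne i$ if $M_{ij}=1$. A gate is \emph{isolated} if it reads no node and no node reads it.

A vector $x\ge0$ \emph{satisfies} node $i$ at \emph{level} $\lambda\in\R$ if $(Mx)_i\ge\lambda$, with equality when $x_i>0$. For a gate that reads the set $S$, this says
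\[
x_i=(\lambda-x(S))_+ .
\]
A \emph{solution} of $M$ is a pair $(\hat x,s)$, where $\hat x$ is a positive integer vector with greatest common divisor 1 and $M\hat x=s\one$. Its entries are the \emph{values} of the nodes, and their sum $T$ is the \emph{total}.

\begin{definition}\label{def:stable}
Let $M$ have solution $(\hat x,s)$. If $Z=\emptyset$, then $M$ is \emph{stable} if for every $\lambda>0$ the only $x\ge0$ satisfying all gates at level $\lambda$ is $\lambda\hat x/s$.

If $Z\ne\emptyset$, then $M$ is \emph{stable} if $H$ is invertible and there is a set $Z^+\supseteq Z$ with $\hat x(Z^+)=s$ such that the following holds. Whenever $x\ge0$ satisfies all gates at a level $\lambda>0$, the vector $\omega=\lambda\one-M_{Z,G}\,x_G$ obeys:
\begin{enumerate}
\item[(S1)] all entries of $H^{-1}\omega$ are positive;
\item[(S2)] if $Hx_Z=\omega$, then $x=\lambda\hat x/s$;
\item[(S3)] if $Hx_Z\ge\omega$ and $x(Z^+)\le\lambda$, then $x=\lambda\hat x/s$.
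\end{enumerate}
\end{definition}

\paragraph{Linear algebra:}
A subspace of $\R^m$ is \emph{$L$-definable}, for $L\ge1$, if it is the kernel of an integer matrix with entries in $[-L,L]$. A nonzero vector is $L$-definable if the line it spans is. Such a vector may have entries far larger than $L$.

\section{Basic Properties}\label{sec:basic}
The proofs for this section are in Appendix~\ref{app:basic}. The first lemma is a variant of~\cite[Lemma 2]{OR23}.

\begin{lemma}\label{lem:pad}
A proper binary square game can be enlarged to a proper binary game of any greater square size, with the same NEs up to appending zeros.
\end{lemma}

A \emph{triangle on $S$} consists of three gates outside $S$, each of which reads $S$ and the next gate in cyclic order.
\begin{lemma}\label{lem:triangle}
A vector $x\ge0$ satisfies a triangle on $S$ at level $\lambda$ iff it equals $\frac12(\lambda-x(S))_+$ on each of the three gates.
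\end{lemma}

The remaining two lemmas produce short integer equations.
\begin{lemma}\label{lem:round}
Let $V\subseteq\R^m$ be $L$-definable, and let $f\in\R^m$ satisfy $f\cdot z\in\Z$ for all $z\in V\cap\Z^m$. Then some $c\in\Z^m$ has $c-f\perp V$ and $\|c-f\|_\infty\le mL$.
\end{lemma}

\begin{lemma}\label{lem:definable}
Let $z\in\Z^m$ be $L$-definable.
\begin{enumerate}
\item If $z$ has an entry equal to 1, and $a$ is an integer with $|a|\le L'\|z\|_\infty$, then $(z,a)$ is $(mL+L')$-definable.
\item If $z'=\Phi z$ and $z=\Psi z'$ for integer matrices whose dimensions and absolute entries are at most $L$, then $z'$ is $(L^3+1)$-definable.
\end{enumerate}
\end{lemma}

\section{Worst-Case Bounds}\label{sec:bounds}
Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. We now give the constructions, assuming throughout that $n\ge n_0$ and that $p$ is the prime in the definition of $\ell(n)$.

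\subsection{The Core}\label{sec:core}
The proofs for this subsection are in Appendix~\ref{app:core}. Let $Z=\Z/p\Z$, let $P$ be the matrix of the cyclic shift, and let $Q=\sum_aP^a$, where $a$ runs over the nonzero squares modulo $p$. Define
\[
H_0=Q-P+P^{-1},\qquad H_1=H_0+I .
\]
Since $1$ is a square and $-1$ is not, these matrices are binary, and
\begin{equation}\label{eq:tournament}
H_1+H_0^T=J,\qquad H_1+H_1^T=J+I .
\end{equation}
All row and column sums of $H_\sigma$ equal $\varrho=(p-1)/2+\sigma$. Let $E$ be the $p\times5$ matrix whose columns are $P^ie_0$ for $0\le i\le3$ and $\one$, where $e_0$ is the first unit vector.

\begin{lemma}\label{lem:core}
For $H\in\{H_0,H_1\}$ we have $\|H^{-1}\|_2\le1$ and $|\det H|\ge\exp(-12)\,\ell(n)$. Moreover, the matrix $F=[\,H\mid E\,]$ maps $\Z^{p+5}$ onto $\Z^p$.
\end{lemma}

It follows that the integer kernel of $F$ is a lattice of rank 5 with a very large covolume. From it we obtain definable vectors of every size up to nearly $\ell(n)$.
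\begin{lemma}\label{lem:vector}
For every integer $D$ with $1\le D\le\ell(n)/p$, there is $z\in\Z^{p+5}$ such that $\|z\|_\infty=D$, $\|Fz\|_\infty\le p$, and $(z,1)$ is $O(p^2)$-definable.
\end{lemma}

\subsection{Networks with a Prescribed Total}\label{sec:networks}
The proofs for this subsection are in Appendix~\ref{app:networks}. The next lemma turns a definable vector into a stable network. The numbers $t_j$ become the values of \emph{control} gates, and $\pi_j$ records which core nodes read the $j$th control.

\begin{lemma}\label{lem:circuit}
Let the core $H$ be $H_0$, $H_1$ or empty. Let $b$ be a positive integer, let $\xi\in\Z^Z$ and $t\in\Z^k$, and let $\pi_1,\dots,\pi_k\in\{0,1\}^Z$, where $2\le k=O(\log n)$. Suppose that, for some integer $L=n^{O(1)}$:
\begin{enumerate}
\item $(b,\xi,t)$ is $L$-definable;
\item the entries of $(\xi,t)$ lie in $[b/L,b]$, have greatest common divisor 1, and have sum at most $3b$;
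\item if the core is nonempty, then $H\xi+\sum_jt_j\pi_j=b\one$ and $\xi(Z)+t_2=b$.
\end{enumerate}
Then for every integer $K\ge c_0\log^2n$ there is a stable network with core $H$, exactly $2K$ gates, $s=8b$, and total $T=\xi(Z)+t_1+Ks$. It has an isolated gate and a gate of value $s-t_2$, and all its values lie in $[s/n^{O(1)},s]$. The constant $c_0$ depends only on the implied constants in $k$ and $L$.
\end{lemma}

In each of our games the complexity will be a linear form in $T$ and $s$. The main technical statement says that such a form can be prescribed.

\begin{proposition}\label{prop:total}
There is an absolute constant $c_0$ with the following property. Let $K,\alpha,\beta,q$ be integers such that $K\ge c_0\log^2n$, $\alpha$ is odd and positive, $\gcd(\alpha,\beta)=1$, $|\beta|\le2\alpha$ and $\alpha K\le n$. Then there is a stable network with $2K$ gates and
\[
\alpha T+\beta s=q
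\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $n^4\le q\le\ell(n)$, with whichever of the cores $H_0,H_1$ we choose;
\item[(b)] $100(\alpha K)^2\le q\le n^4$, with an empty core and a gate of value $s-1$.
\end{enumerate}
The network has an isolated gate, and all its values lie in $[s/n^{O(1)},s]$.
\end{proposition}

\subsection{Imitation Games}
With the core $H_1$, stability determines the whole vector.
\begin{lemma}\label{lem:rigid}
Let $M$ be stable, with core $H_1$ or with an empty core. If $x\ge0$ satisfies all nodes at a level $\lambda\in\R$, then $x=\lambda_+\hat x/s$.
\end{lemma}
\begin{proof}
If $\lambda\le0$, then $x=0$ because $M$ has a unit diagonal. Let $\lambda>0$. For an empty core the claim is the definition. Otherwise put $\zeta=H_1^{-1}\omega$, which is positive by (S1), and $\phi=H_1(x_Z-\zeta)$. The core nodes are satisfied, so $\phi\ge0$ and $x_Z^T\phi=0$. Hence
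\[
(x_Z-\zeta)^TH_1(x_Z-\zeta)=-\zeta^T\phi\le0 .
\]
By \eqref{eq:tournament} this quadratic form is positive definite. So $x_Z=\zeta$, and (S2) applies.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:special}, Item 1]
Write $n-p=2K+\beta$ with $\beta\in\{0,1\}$. Apply Proposition~\ref{prop:total}(a) with core $H_1$ and $\alpha=1$, and add one more isolated gate if $\beta=1$. This gives a stable network $M$ with $n$ nodes and total $q$.

Let $A=I$ and $B^T=J-M$. For a NE $(x,y)$ put $\lambda=1-v$. Then $Mx\ge\lambda\one$, with equality on $\supp y$. If $x_i>0$, then $y_i=u>0$, so $x$ satisfies every node at level $\lambda$. By Lemma~\ref{lem:rigid}, $x=\hat x/q$. This strategy is fully mixed, so $y$ is uniform. Finally, $q\le ns$ gives $x_i\ge n^{-O(1)}$ for all $i$.
\qed\end{proof}

\begin{corollary}\label{cor:space}
There are binary $n\times n$ imitation games with a unique NE in which the numerators of player 1 occupy $\frac12n^2\log n-n^2+o(n^2)$ bits in binary notation, while player 2 plays uniformly. No binary $n\times n$ game requires more, up to the $o(n^2)$ term.
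\end{corollary}
\begin{proof}
Take $q=\lfloor\ell(n)\rfloor$ in Item 1. Each of the $n$ numerators is at least $q/n^{O(1)}$. By Theorem~\ref{thm:upper}, $n(\log h(n)+1)$ bits always suffice.
\qed\end{proof}

\subsection{Arbitrary Pairs of Complexities}\label{sec:pairs}
We combine two stable networks $M$ and $M'$, with solutions $(\hat x,s)$ and $(\hat y,s')$ and totals $T$ and $T'$, into one game. The proofs of the next two lemmas are in Appendix~\ref{app:pairs}. In the first, the networks share their core nodes.

\begin{lemma}\label{lem:shared}
Let $M$ have core $H_1$ and gate set $G$, and let $M'$ have core $H_0$ and gate set $G'$ disjoint from $G$. Suppose that each has an isolated gate. On the strategy set $G\cup Z\cup G'$, define
\[
A=I_G\oplus(J-M'),\qquad B^T=(J-M)\oplus I_{G'} .
\]
This game is binary and proper, its NE is unique, and
\[
C_1=(|G'|+1)T-|G'|s,\qquad C_2=(|G|+1)T'-|G|s' .
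\]
\end{lemma}

In the second, player 2 has numerator 1 on all nodes of $M$. This lets $C_2$ come close to the size of the game.

\begin{lemma}\label{lem:unequal}
Let $M$ have node set $N$, with core $H_1$ or with an empty core. Let $M'$ have an empty core, gate set $G'$, and a gate of value $s'-1$. Then there is a proper binary square game of size $|N|+|G'|+2$ with a unique NE and
\[
C_1=(|G'|+1)T+(|G'|+2)s,\qquad C_2=|N|+T'+s'+1 .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
By symmetry assume $q_1\ge q_2$. Put $K=\lceil c_0\log^2n\rceil$.

Suppose first that $q_2\ge n^4$. Apply Proposition~\ref{prop:total}(a) with $(\alpha,\beta)=(2K+1,-2K)$ twice, once to $q_1$ with core $H_1$ and once to $q_2$ with core $H_0$. Lemma~\ref{lem:shared} gives a game of size $p+4K$ with complexities $(q_1,q_2)$.

Now suppose that $q_2<n^4$. Apply Proposition~\ref{prop:total} to $q_1$ with $(\alpha,\beta)=(2K+1,2K+2)$. Use case (a) with core $H_1$ if $q_1\ge n^4$. Otherwise use case (b), which applies because $q_1\ge n\ge100(\alpha K)^2$. The resulting network $M$ has $|N|\le p+2K$ nodes, so
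\[
q_2-|N|-1\ge\log^5n-2K-1\ge100K^2 .
\]
Case (b) with $\alpha=\beta=1$ therefore gives a network $M'$ with $T'+s'=q_2-|N|-1$. Lemma~\ref{lem:unequal} gives a game of size at most $p+4K+2$ with complexities $(q_1,q_2)$.

In both cases the size is at most $n$, and Lemma~\ref{lem:pad} makes it exactly $n$.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:region}]
For existence, apply Theorem~\ref{thm:main} in size $k$. The games constructed above are proper, so Lemma~\ref{lem:pad} enlarges them to size $n$. Nonexistence is Theorem~\ref{thm:upper}.
\qed\end{proof}

\subsection{Constant-Sum Games}
Here the columns impose the equations of a network as pairs of opposite inequalities. By (S3), one reverse inequality suffices for the entire core.

\begin{proof}[of Theorem~\ref{thm:special}, Item 2]
Take $K=\lceil c_0\log^2n\rceil$. Proposition~\ref{prop:total}(a) with $(\alpha,\beta)=(1,-1)$ gives a stable network $M$ with core $H_1$, node set $N$ and $T-s=q/2$. The network constructed there has $T\ge Ks>2s$.

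Index the rows of $A$ by $N\cup\{*\}$. For $S\subseteq N$, let $c_S^+$ be the indicator vector of $S\cup\{*\}$, and let $c_S^-=\one-c_S^+$. The columns of $A$ are:
\begin{itemize}
\item $c_S^+$, for the support $S$ of each row of $M$;
\item $c_S^-$, for the support $S$ of each gate row of $M$, and for $S=Z^+$.
\end{itemize}
There are $p+2K+1$ rows and $p+4K+1$ columns. Make $A$ an $n\times n$ matrix by adding zero rows and repeating columns, and let $B=J-A$.

Mixing a pair $c_S^+,c_S^-$ equally holds player 1 to at most $\frac12$. Suppose that $x$ guarantees at least $\frac12$. The same pair shows that $x$ vanishes on the zero rows. Put $\lambda=\frac12-x_*$. Then $x\cdot c_S^+\ge\frac12$ means $x(S)\ge\lambda$, and $x\cdot c_S^-\ge\frac12$ means $x(S)\le\lambda$. So $Mx_N\ge\lambda\one$ with equality at all gates, and $x(Z^+)\le\lambda$.

The last inequality gives $\lambda\ge0$. If $\lambda=0$, then $x_N=0$ and $x_*=\frac12$, which is impossible. Hence $\lambda>0$, and (S3) gives $x_N=\lambda\hat x/s$. Since $x$ has sum 1,
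\[
(x_N,x_*)=\frac{(\hat x,\;T-2s)}{2(T-s)} .
\]
Conversely, this strategy earns exactly $\frac12$ against every column. So the value is $\frac12$, this is player 1's only optimal strategy, and $C_1=2(T-s)=q$. Player 2 has an optimal strategy of complexity 2. No pure strategy is optimal, because the value is not an integer. Hence $C_2=2$.
\qed\end{proof}

\appendix

\section{Omitted Proofs in Section \ref{sec:basic}}\label{app:basic}
\begin{proof}[of Lemma~\ref{lem:pad}]
Use $\left(\begin{smallmatrix}A&J\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}B&0\\J&0\end{smallmatrix}\right)$. The new game is proper, and every new strategy earns 0 for its owner. So no new strategy is ever a best response.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:triangle}]
Put $a=\lambda-x(S)$. The conditions are $x_i=(a-x_{i+1})_+$, with indices modulo 3. If $a\le0$, all three values are 0. Otherwise each value is at most $a$, so the conditions read $x_i+x_{i+1}=a$. Their only solution is $x_i=a/2$.
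\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:round}]
The lattice $V\cap\Z^m$ spans $V$ and is a direct summand of $\Z^m$. So the restriction of $f$ to it extends to some $c'\in\Z^m$, and $c'-f\perp V$. Write $c'-f=\sum_i\gamma_ir_i$ with real $\gamma_i$, using at most $m$ rows $r_i$ of a matrix that defines $V$. Take $c=c'-\sum_i\lfloor\gamma_i\rfloor r_i$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:definable}]
1. The integer points on the line $\R z$ are the integer multiples of $z$. Choose $j$ with $|z_j|=\|z\|_\infty$, and apply Lemma~\ref{lem:round} to $f=(a/z_j)e_j$. This gives $c$ with $c\cdot z=a$ and $\|c\|_\infty\le mL+L'$. Add the equation $c\cdot x=x_{m+1}$ to the equations for $z$.

2. If $\R z=\ker Y$, then $\R z'$ is the solution set of $Y\Psi x=0$ and $(\Phi\Psi-I)x=0$.
\qed\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Fix a NE $(x,y)$. Consider the polytope of pairs $(x',v')$ in which $x'$ is a distribution with $\supp x'\subseteq\supp x$, and $B^Tx'\le v'\one$ with equality on $\supp y$. It is nonempty, and each of its points gives a NE $(x',y)$.

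Take a vertex, and let $k=|\supp x'|$. The positive entries of $x'$, together with $v'$, solve a nonsingular integer system with matrix
\[
\begin{pmatrix}Y&-\one\\ \one^T&0\end{pmatrix},\qquad Y\in\{0,1\}^{k\times k}.
\]
So $C(x')$ divides the determinant of this matrix. Double the first $k$ rows, subtract the last row from each of them, and halve the last column. This multiplies the determinant by $2^{k-1}$ and leaves all entries in $\{0,\pm1\}$. Hadamard's inequality bounds the original determinant by $h(k)$. Since $h$ is increasing, $C_1\le h(|\supp x|)\le h(n)$. The same argument applies to $C_2$.

If the NE is unique, then $|\supp x|=|\supp y|$ by~\cite{Kre74}. This common size is at most $\min\{n,C(x),C(y)\}$, because a distribution of complexity $q$ has at most $q$ positive entries. The second claim follows.\qed

\section{Omitted Proofs in Section \ref{sec:core}}\label{app:core}
\begin{proof}[of Lemma~\ref{lem:core}]
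Let $H=H_\sigma$, and let $\chi$ be the quadratic character modulo $p$. The quadratic Gauss sum is $\mathrm i\sqrt p$. So the eigenvalues of the circulant $Q$ are $(p-1)/2$ and $(-1+\mathrm i\chi(j)\sqrt p)/2$ for $1\le j<p$. Those of $H$ are $\varrho$ and
\[
\sigma-\frac12+\mathrm i\chi(j)\frac{\sqrt p}2(1-\epsilon_j),\qquad
\epsilon_j=\frac{4\chi(j)\sin(2\pi j/p)}{\sqrt p}.
\]
For large $p$, we have $|\epsilon_j|\le\frac12$ and all eigenvalues have modulus at least 1. As $H$ is normal, $\|H^{-1}\|_2\le1$. Also $\sum_j\epsilon_j=4$, again by the Gauss sum, and $\sum_j\epsilon_j^2=8$. From $\ln(1-\epsilon)\ge-\epsilon-\epsilon^2$ for $|\epsilon|\le\frac12$ we get
\[
|\det H|\ge\varrho\,(\sqrt p/2)^{p-1}\exp(-12)\ge\exp(-12)\,\ell(n).
\]

The eigenvalues of $Q$ also show that $Q^2+Q+mI=mJ$, where $m=(p+1)/4$. Identify $\Z^p$ with the ring of integer circulants by taking first columns. Then $H\Z^p+\Z\one$ is the ideal generated by $H$ and $J$. Modulo this ideal, $Q=P-P^{-1}-\sigma$, and hence
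\[
(P^2-\sigma P-1)^2+P(P^2-\sigma P-1)+mP^2=0 .
\]
This relation is monic of degree 4. So $1,P,P^2,P^3$ generate the quotient as an abelian group, which means that $F$ is onto.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:vector}]
Let $V=\ker F$ and $\Lambda=V\cap\Z^{p+5}$, a lattice of rank 5. Projection to the last five coordinates maps $\Lambda$ bijectively onto $\{a\in\Z^5:Ea\in H\Z^p\}$. Since $F$ is onto, this lattice has index $|\det H|$ in $\Z^5$. Orthogonal projection does not increase volume, so the covolume of $\Lambda$ satisfies $\det\Lambda\ge|\det H|$.

By~\cite{LLL82}, a lattice of rank $d$ has a basis whose Euclidean lengths have product at most $2^{d(d-1)/4}$ times the covolume. Choose such a basis $z_1,\dots,z_5$ of $\Lambda$, and let $z_1^*,\dots,z_5^*\in V$ be the dual basis. Then
\[
\|z_i^*\|_2\le\frac{\prod_{j\ne i}\|z_j\|_2}{\det\Lambda}\le\frac{32}{\|z_i\|_2}.
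\]
Put $l_i=\lceil\|z_i\|_2\rceil$, and define $f_1=z_1^*$ and $f_{i+1}=z_{i+1}^*-l_iz_i^*$ for $1\le i\le4$. These vectors have norm at most 96 and take integer values on $\Lambda$. Lemma~\ref{lem:round} gives integer vectors $c_i$ with entries $O(p)$ that agree with $f_i$ as functionals on $V$.

Let $U$ be the square matrix obtained by appending the rows $c_1,\dots,c_5$ to $F$. It is nonsingular, because the $f_i$ form a basis of $V$. The vector
\[
w=z_1+l_1z_2+l_1l_2z_3+l_1l_2l_3z_4+l_1l_2l_3l_4z_5
\]
satisfies $Fw=0$, $c_1\cdot w=1$, and $c_i\cdot w=0$ for $i>1$. Furthermore,
\[
\|w\|_2\ge\frac{z_5^*\cdot w}{\|z_5^*\|_2}\ge\frac1{32}\prod_i\|z_i\|_2\ge\frac{|\det H|}{32}.
\]
By Lemma~\ref{lem:core}, $\|w\|_\infty\ge\ell(n)/p\ge D$ for large $p$.

Obtain $z$ by rounding each entry of $Dw/\|w\|_\infty$ to a nearest integer. Then $\|z\|_\infty=D$, $\|Fz\|_\infty\le(p+5)/2\le p$, and $\|Uz\|_\infty=O(p^2)$. The line spanned by $(z,1)$ is the kernel of $[\,U\mid-Uz\,]$.
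\qed\end{proof}

\section{Omitted Proofs in Section \ref{sec:networks}}\label{app:networks}
\begin{proof}[of Lemma~\ref{lem:circuit}]
Let $W$ consist of the core nodes and of $k$ control gates, labeled $1,\dots,k$. Their intended values are $\hat x_W=(\xi,t)$. Put $m=|W|+1$. Choose integers $d<w$, both $O(\log n)$, such that
\[
2^d>2mL,\qquad\epsilon:=2^{d-w}\le\frac1{10kn^2L}.
\]
In particular, $2^w\ge5mL^2$.

\paragraph{Step 1: an equation for each control.}
Fix a control $j$. Let $f$ be the vector with coordinate $(2^wt_j-mL\,\hat x(W))/b$ in the position of $b$, and with $f_W=mL\one-2^we_j$. It is orthogonal to $(b,\hat x_W)$. Applying Lemma~\ref{lem:round} to the line spanned by $(b,\hat x_W)$ gives integers $a$ and $c_\nu$ with
\begin{equation}\label{eq:control}
2^wt_j=ab+\sum_{\nu\in W}c_\nu\hat x_\nu,\qquad0\le c_\nu\le2mL<2^d .
\end{equation}
Since $t_j\ge b/L$ and $\hat x(W)\le3b$, it also gives $a\ge2^w/L-4mL\ge1$. From \eqref{eq:control} and $t_j\le b$ we get $a\le2^w$.

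\paragraph{Step 2: the network.}
Start with three \emph{reference} triangles. The first is on the empty set, the second is on one gate of the first, and the third is on one gate from each of the first two. By Lemma~\ref{lem:triangle}, at level $s=8b$ their gates are forced to equal $4b$, $2b$ and $b$, respectively. Let $g_0$ and $g_*$ be two different gates of value $b$.

For each control $j$ we build a chain that evaluates \eqref{eq:control}. For $0\le i<w$, let $S_i$ contain those $\nu\in W$ for which bit $i$ of $c_\nu$ is 1, and also $g_*$ if bit $i$ of $a-1$ is 1. Then
\begin{equation}\label{eq:bits}
2^wt_j=b+\sum_{i<w}2^i\hat x(S_i),\qquad\hat x(S_i)\le4b,\qquad S_i\cap W=\emptyset\text{ for }i\ge d .
\end{equation}
Stage $i$ of the chain consists of a gate $g_i'$ that reads $\{g_i\}\cup S_i$, and a triangle on $\{g_i'\}$. One gate of this triangle is named $g_{i+1}$. The last of these, $g_w$, is the control $j$ itself. Every $x$ that satisfies the stage at level $s$ has
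\begin{equation}\label{eq:stage}
x_{g_{i+1}}=\tfrac12\min\{s,\;x_{g_i}+x(S_i)\}.
\end{equation}

The core block is $H$. In addition, core node $\nu$ reads one gate from each reference triangle, and every control $j$ with $(\pi_j)_\nu=1$. We let $Z^+$ consist of $Z$, control 2, and one gate from each reference triangle.

So far there are $9+4kw=O(\log^2n)$ gates. Add gates that read only one reference gate of value $4b$, until there are $K-1$ gates. Give each of these $K-1$ gates a \emph{twin} that reads only that gate. Finally, add one isolated gate and one gate that reads only the twin of control 1. This makes $2K$ gates.

\paragraph{Step 3: the solution.}
Along a chain, define $\hat x_{g_{i+1}}=\frac12(\hat x_{g_i}+\hat x(S_i))$, and give this value to the whole triangle. Then
\[
2^i\hat x_{g_i}=b+\sum_{i'<i}2^{i'}\hat x(S_{i'}).
\]
By \eqref{eq:bits}, the right side is divisible by $2^i$, and $\hat x_{g_w}=t_j$ as intended. By induction, $2^{-i}b\le\hat x_{g_i}\le4b-2^{-i}b$. So $\hat x_{g_i}$ and $\hat x_{g_i'}:=s-2\hat x_{g_{i+1}}$ are integers in $[2^{-w}b,\,s-2^{-w}b]$.

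Each twin receives $s$ minus the value of its gate, and the last two gates receive $s$ and $t_1$. Thus $(M\hat x)_i=s$ at all gates. At the core nodes this holds by hypothesis 3, since the reference gates contribute $7b$. The same hypothesis gives $\hat x(Z^+)=s$ when the core is nonempty. The greatest common divisor is 1 by hypothesis 2. The total is $\xi(Z)+(K-1)s+s+t_1$, and all values lie in $[s/n^{O(1)},s]$.

\paragraph{Step 4: stability.}
By scaling we may take $\lambda=s$. Let $x\ge0$ satisfy all gates, and put
\[
\delta=\|x_W-\hat x_W\|_1,\qquad\tau=\sum_{j=1}^k|x_j-t_j| .
\]
The reference gates have their intended values. In any chain, let $\Delta_i=|x_{g_i}-\hat x_{g_i}|$. By \eqref{eq:stage}, we have $\Delta_0=0$, $\Delta_i\le s$ and $\Delta_{i+1}\le\frac12(\Delta_i+\delta)$. So $\Delta_d\le\min\{s,\delta\}$. For $i\ge d$, the set $S_i$ avoids $W$, and so $\Delta_{i+1}\le\frac12\Delta_i$. Therefore
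\begin{equation}\label{eq:contract}
\tau\le k\epsilon\min\{s,\delta\}.
\end{equation}
If $\delta=0$, then evaluating the gates in the order of construction gives $x=\hat x$. With an empty core we have $\delta=\tau\le\delta/2$, which proves stability in that case.

Now let the core be nonempty. Then $\omega=H\xi-\sum_j(x_j-t_j)\pi_j$. By Lemma~\ref{lem:core} and \eqref{eq:contract},
\[
\|H^{-1}\omega-\xi\|_2\le\sqrt p\,\tau\le8\sqrt p\,k\epsilon b<b/L .
\]
All entries of $\xi$ are at least $b/L$, so (S1) holds.

For (S2) and (S3), put $\phi=Hx_Z-\omega\ge0$, so that
\begin{equation}\label{eq:slack}
H(x_Z-\xi)=\phi-\sum_j(x_j-t_j)\pi_j .
\end{equation}
In (S2) we have $\phi=0$. In (S3), the inequality $x(Z^+)\le\hat x(Z^+)$ gives $x(Z)-\xi(Z)\le\tau$. Summing the coordinates of \eqref{eq:slack} then gives $\|\phi\|_1\le\varrho\tau+p\tau\le2p\tau$. In both cases, \eqref{eq:slack} yields
\[
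\|x_Z-\xi\|_1\le\sqrt p\,\|H(x_Z-\xi)\|_2\le3p^{3/2}\tau .
\]
Hence $\delta\le4n^2\tau\le4n^2k\epsilon\delta\le\delta/2$. So $\delta=0$ and $x=\hat x$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:total}]
Put $\Gamma=8(\alpha K+\beta)+\alpha$, which lies in $[7\alpha K,9\alpha K]$. Since $\gcd(8\beta,\alpha)=1$, there is an integer $b\in[q/\Gamma,\,q/\Gamma+\alpha)$ with $8\beta b\equiv q\pmod\alpha$. Note that $b\le q$. The number
\[
r=\frac{q-8(\alpha K+\beta)b}{\alpha}=b-\frac{\Gamma b-q}{\alpha}
\]
is an integer in $(b-\Gamma,b]$. If $s=8b$ and $T=Ks+r$, then $\alpha T+\beta s=q$. So it suffices to meet the hypotheses of Lemma~\ref{lem:circuit} with $\xi(Z)+t_1=r$. The implied constants below do not depend on $K,\alpha,\beta$ or $q$.

\paragraph{Case (b).}
Here $q\ge\Gamma^2$, so $b\ge\Gamma$ and $1\le r\le b\le n^4$. Take $t=(r,1)$ and $L=n^4$. The vector $(b,r,1)$ is $L$-definable, and hypothesis 2 is clear.

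\paragraph{Case (a).}
Here $\Gamma\le9n$ and $b\ge n^3/9$, so $r=(1-o(1))b$. Put $\theta=\lfloor b/(2p)\rfloor$ and $D=\lfloor\theta/p\rfloor$. Then $1\le D\le\ell(n)/p$. Take $z$ from Lemma~\ref{lem:vector}, and split it as $(z',z'')\in\Z^p\times\Z^5$.

The entries of $p\one-Fz$ lie in $\{0,\dots,2p\}$. Expanding them in binary gives
\[
Hz'+\sum_{i=1}^{\kappa}d_i\pi_i'=p\one ,
\]
where the $\pi_i'$ are binary vectors, and the $d_i$ are the five entries of $z''$ and the powers $1,2,4,\dots$ that do not exceed $2p$. Thus $\kappa=O(\log n)$.

Set $\xi=\theta\one+z'$, and let the pairs $(t_j,\pi_j)$ be, in this order,
\begin{gather*}
(r-\xi(Z),\,0),\qquad(b-\xi(Z),\,0),\qquad(b-(\varrho+\kappa)\theta-p,\,\one),\\
(\theta+d_i,\,\pi_i')\quad\text{and}\quad(\theta,\,\one-\pi_i')\qquad\text{for }1\le i\le\kappa .
\end{gather*}
Hypothesis 3 follows by substitution, using $H\one=\varrho\one$.

Both $D$ and $p$ are $o(\theta)$. So the entries of $\xi$ and the last $2\kappa$ controls are all $(1+o(1))b/(2p)$. The first three controls are $(\frac12+o(1))b$, $(\frac12+o(1))b$ and $(\frac34+o(1))b$. The sum of all entries is $(\frac94+o(1))b$. Both $\theta$ and $\theta+1$ occur, so the greatest common divisor is 1. This proves hypothesis 2.

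Finally, $\theta,b,r=O(p^2)\|z\|_\infty$. By three applications of Lemma~\ref{lem:definable}(1), the vector $(z,1,\theta,b,r)$ is $n^{O(1)}$-definable. The formulas above express $(b,\xi,t)$ as an integer linear image of this vector, with coefficients $n^{O(1)}$. There is such a map in the other direction too. Indeed, $\theta$ and $b$ are entries of $(b,\xi,t)$; the number 1 and the entries of $z$ are differences of two entries; and $r=t_1+\xi(Z)$. Lemma~\ref{lem:definable}(2) gives hypothesis 1.
\qed\end{proof}

\section{Omitted Proofs in Section \ref{sec:pairs}}\label{app:pairs}
We need one fact about the shared core.
\begin{lemma}\label{lem:saddle}
Let $x,y,\zeta,\eta\in\R^Z$ be nonnegative, and put $\phi=H_1(x-\zeta)$ and $\psi=H_0(y-\eta)$. If $\phi,\psi\ge0$ and $y^T\phi=x^T\psi=0$, then $\eta^T\phi=\zeta^T\psi=0$.
\end{lemma}
\begin{proof}
Each of $H_0,H_1$ has constant positive column sums. So $\one^T(x-\zeta)\ge0$ and $\one^T(y-\eta)\ge0$. By \eqref{eq:tournament},
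\[
-\eta^T\phi-\zeta^T\psi=(y-\eta)^T\phi+(x-\zeta)^T\psi=(y-\eta)^TJ(x-\zeta)\ge0 .
\]
Both $\eta^T\phi$ and $\zeta^T\psi$ are nonnegative, so both vanish.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:shared}]
Because of the isolated gates, no column of $M$ or $M'$ is all ones. So the game is proper. Let $(x,y)$ be a NE, and put
\[
\lambda=x(G\cup Z)-v,\qquad\mu=y(Z\cup G')-u .
\]
We apply $M$ and $M'$ to the restrictions of $x$ and $y$ to their nodes. The equilibrium conditions give $Mx\ge\lambda\one$ with equality on $\supp y$, and $M'y\ge\mu\one$ with equality on $\supp x$.

If $i\in G$ and $x_i>0$, then $y_i=u>0$, and so $(Mx)_i=\lambda$. Thus $x$ satisfies all gates of $M$ at level $\lambda$. Likewise, $y$ satisfies all gates of $M'$ at level $\mu$. Define
\[
\zeta=H_1^{-1}(\lambda\one-M_{Z,G}\,x_G),\qquad\eta=H_0^{-1}(\mu\one-M'_{Z,G'}\,y_{G'}).
\]
The vectors $\phi=H_1(x_Z-\zeta)$ and $\psi=H_0(y_Z-\eta)$ are nonnegative, and $y_Z^T\phi=x_Z^T\psi=0$. We first show that $\lambda,\mu>0$.

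\paragraph{Case $\lambda,\mu\le0$:}
Then $x_G=0$ and $y_{G'}=0$. The payoff $v=x^TBy$ is positive, so the block form of $B$ forces $x_Z\ne0$. Similarly $y_Z\ne0$. Take $i,j\in Z$ with $x_i,y_j>0$. Then $(H_1)_{ji}x_i\le(Mx)_j=\lambda\le0$ and $(H_0)_{ij}y_j\le(M'y)_i=\mu\le0$. This contradicts $(H_1)_{ji}+(H_0)_{ij}=1$.

\paragraph{Case $\lambda\le0<\mu$:}
Then $x_G=0$, and $\eta>0$ by (S1). Since $H_0y_Z\ge H_0\eta>0$, some $j\in Z$ has $y_j>0$. Thus $\lambda=(Mx)_j\ge0$, so $\lambda=0$ and $\zeta=0$. Lemma~\ref{lem:saddle} gives $\phi=0$, and hence $x_Z=0$. But then $\lambda=-v<0$, a contradiction. The case $\mu\le0<\lambda$ is symmetric.

\medskip
So $\lambda,\mu>0$, and $\zeta,\eta>0$ by (S1). Lemma~\ref{lem:saddle} gives $\phi=\psi=0$. By (S2),
\[
x_{G\cup Z}=\lambda\hat x/s,\qquad y_{Z\cup G'}=\mu\hat y/s' .
\]
Every $j\in G'$ has $y_j>0$, so $x_j=v=\lambda(T-s)/s$. Hence $x$ is proportional to $(\hat x,(T-s)\one_{G'})$. This integer vector has greatest common divisor 1 and sum $(|G'|+1)T-|G'|s$. The same argument determines $y$ and $C_2$.
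\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:unequal}]
Extend $M'$ to a network $M''$ by two gates: an isolated gate $g$, and a gate $g'$ that reads only a gate of value $s'-1$. Put $R=\{g,g'\}$. On the strategy set $N\cup G'\cup R$, define $A$ and $B$ by
\begin{align*}
(Ay)_i&=\begin{cases}y_i+y(G')&i\in N,\\ y(G'\cup R)-(M''y)_i&i\in G'\cup R,\end{cases}\\
(B^Tx)_j&=\begin{cases}x(N)-(Mx)_j+x(R)&j\in N,\\ x_j&j\in G',\\ x_j+x(N)&j\in R.\end{cases}
\end{align*}
Both matrices are binary. The game is proper, where for the columns $g,g'$ of $A$ we use that these two gates do not read each other.

Let $(x,y)$ be a NE, and put
\[
u'=u-y(G'),\quad v'=v-x(N),\quad\lambda=x(R)-v',\quad\mu=y(R)-u' .
\]
The equilibrium conditions become:
\begin{enumerate}
\item[(i)] $y_i\le u'$ on $N$, and $M''y\ge\mu\one$ on $G'\cup R$, with equality on $\supp x$;
\item[(ii)] $Mx\ge\lambda\one$ on $N$, $x_j\le v$ on $G'$, and $x_j\le v'$ on $R$, with equality on $\supp y$.
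\end{enumerate}

If $j\in G'$ and $y_j>0$, then $x_j=v>0$, so $(M''y)_j=\mu$. No gate of $G'$ reads $R$. So $y_{G'}$ satisfies all gates of $M'$ at level $\mu$, and $y_{G'}=\mu_+\hat y/s'$ by Lemma~\ref{lem:rigid}.

We claim that $u'>0$. If $\mu\le0$, then $y(G')=0$ and $u'=u>0$. If $\mu>0$, then (i) gives $y_g\ge\mu$ and $y_{g'}\ge\mu/s'$, so $u'=y(R)-\mu>0$. Consequently, $x_i>0$ implies $y_i=u'>0$ for $i\in N$. So $x$ satisfies all nodes of $M$ at level $\lambda$, and $x_N=\lambda_+\hat x/s$ by Lemma~\ref{lem:rigid}.

Next we claim that $v'>0$. By (ii), $v'\ge0$. If $v'=0$, then $x(R)=0$, so $\lambda=0$ and $x_N=0$. This gives $v'=v>0$, a contradiction. Consequently, $y_j>0$ implies $x_j=v'>0$ for $j\in R$. So $y$ also satisfies $g$ and $g'$ at level $\mu$.

Suppose that $\mu\le0$. Then $y$ vanishes on $G'\cup R$, so $\mu=-u<0$. By (i), $x$ vanishes on $G'\cup R$. Then $\lambda=-v'<0$ and $x_N=0$, so $x=0$, which is impossible.

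Hence $\mu>0$, $y_g=\mu$ and $y_{g'}=\mu/s'$. In particular, $y$ is positive on $G'\cup R$. By (ii), $x_g=x_{g'}=v'$, so $\lambda=v'>0$. Also $x_j=v=\lambda(T+s)/s$ on $G'$. Since $x_N>0$, condition (i) gives $y_i=u'=\mu/s'$ on $N$. In the order $N,G',g,g'$, we have shown that
\[
x\propto(\hat x,\;(T+s)\one_{G'},\;s,\;s),\qquad y\propto(\one_N,\;\hat y,\;s',\;1).
\]
Both integer vectors have greatest common divisor 1, and their sums are the stated complexities.
\qed\end{proof}

\end{document}
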